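# THE MINIMAX REGRET OF RIEMANN–LIPSCHITZ OPTIMIZATION WITH NOISY GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Riemann–Lipschitz optimization, the gradients of convex losses and the noise in their estimates are measured in a Riemannian metric that may blow up at the boundary of the feasible region. Known regret bounds involve an auxiliary regularizer. We ask what regret the metric itself allows. For every continuous metric on a bounded convex domain, we bound the minimax regret in terms of an *Agmon diameter*, which charges a path both for its length and for the loss incurred along it. For conformal metrics with a doubling property, we prove a lower bound that matches up to logarithmic factors. In the same class, the optimal error in stochastic optimization is governed by the ordinary Riemannian diameter. As a consequence, the Klein, Poincaré ball and half-space models of hyperbolic space have three different regret exponents: $1/2$, $5/8$ and $2/3$. In the last two models, lazy mirror descent has exponent at least $2/3$ and $3/4$ respectively, whatever its regularizer.

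## 1 INTRODUCTION

For Lipschitz convex losses on a Euclidean ball, online optimization is well understood. The minimax regret is of order $\sqrt T$, and mirror descent attains it. Gradient noise of the same size as the gradients changes only the constant, and averaging the iterates gives the optimal rate for stochastic optimization. The near-optimality of mirror descent extends to general norms [16].

To accommodate losses with singularities, Antonakopoulos, Belmega and Mertikopoulos [3] replaced the global norm by a Riemannian metric $g$. Their oracle returns unbiased gradients whose second moment is bounded in the local norm at the query point. They showed that mirror descent, with a regularizer that is strongly convex relative to $g$, has $\mathcal O(\sqrt T)$ regret against each fixed comparator.

The constant in this guarantee depends on the Bregman divergence of the comparator, which may blow up at the boundary. The guarantee therefore does not determine the worst-case regret, and it is weakest where the singularities are. This raises the following question: *What regret does a given Riemannian metric allow, and can mirror descent always attain it?*

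**Our approach and contributions.** The difference $f(x)-f(y)$ is the integral of $\nabla f$ along *any* path from $y$ to $x$. Under a global norm, the straight chord is the best place to estimate this integral. Under a Riemannian metric, a detour may be far less noisy, but convexity no longer controls the loss incurred along it. Balancing the two effects leads to a weighted length of the kind introduced by Agmon for Schrödinger operators [2]. We prove the following.

1. For every metric, the resulting Agmon diameter bounds the regret against adversarial losses (Theorem 1). In particular, a finite Riemannian diameter always yields $\tilde{\mathcal O}(T^{2/3})$ regret, and this exponent is sharp.
2. The bound is tight up to logarithms for every doubling conformal metric on every bounded convex domain (Theorem 2). Conformal metrics are the ones that [3] recommends for absorbing a given singularity.
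3. Every method that acts on the running sum of the gradients can be polynomially suboptimal (Theorem 3). This includes the mirror descent method of [3] with any regularizer.
4. For stochastic optimization, the Riemannian diameter takes the place of the Agmon diameter (Theorem 4). Converting even an optimal regret bound into an error bound can therefore lose a power of $T$.

For the three standard models of hyperbolic space in dimension $d\ge2$, the rates are as follows, up to logarithmic factors.

| Model | Minimax regret | Regret of lazy mirror descent | Minimax stochastic error |
|---|---|---|---|
| Klein ball | $T^{1/2}$ | at least $T^{1/2}$ | $T^{-1/2}$ |
| Poincaré ball | $T^{5/8}$ | at least $T^{2/3}$ | $T^{-1/2}$ |
| Half-space (a cube resting on its boundary) | $T^{2/3}$ | at least $T^{3/4}$ | $T^{-1/2}$ |

**Related work.** The closest results are those of [3], of Lu [14] on relative continuity in stochastic optimization, and of Zhou et al. [19] on relatively Lipschitz losses in online learning. All of them are upper bounds in terms of a reference function. We know of no earlier determination of the minimax rate for the oracle of [3] under boundary singularities. Lower bounds for *geodesically* convex optimization with noise [9] concern a different class of losses, since ours are convex in the ordinary sense.

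Several of our tools come from elsewhere. Estimating a difference by sampling derivatives along an optimized path is the idea behind path sampling [8]. Costly information is known to cause $T^{2/3}$ regret in partial monitoring [6], where infinite games also exhibit other exponents [12].

Our upper bound passes through a game with noisy comparisons, related to continuous dueling bandits [10]. We solve this game by the information-theoretic method [5, 15], in the one-round minimax form of [13, 18], using an exploration theorem of Lattimore [11]. Bakhtiari et al. [4] obtain a better dependence on the dimension for bandit feedback with subgaussian noise. Our comparisons have only two finite moments, so their theorem does not apply directly.

## 2 PROBLEM SETUP

Let $\mathcal X\subset\mathbb R^d$ be bounded, open and convex. After an affine change of coordinates, we may assume that it contains the open Euclidean unit ball. Let $g$ be a continuous field of positive-definite matrices on $\mathcal X$, with local norms $\|z\|_x^2=z^\top g(x)z$, dual norms $\|\cdot\|_{x,*}$ and Riemannian distance $\operatorname{dist}_g$. The class of *Riemann–Lipschitz* losses is

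$$\mathcal F=\{f\in C^1(\mathcal X): f\text{ is convex and }\|\nabla f(x)\|_{x,*}\le1\text{ for all }x\}.$$

An adversary fixes $f_1,\dots,f_T\in\mathcal F$. The optimizer knows $\mathcal X$, $g$ and $T$, and round $t$ proceeds as follows.

1. The optimizer selects $X_t\in\mathcal X$, possibly at random, and is charged $f_t(X_t)$.
2. It observes only a vector $v_t$, drawn from a law that may depend on $X_t$ and on the previous rounds. Conditionally on those rounds and on any query $X_t=x$,

$$\mathbb E[v_t]=\nabla f_t(x),\qquad \mathbb E\|v_t\|_{x,*}^2\le1.\tag{1}$$

This is the oracle of [3, Eq. (17)] with its constants normalized to one. The *minimax regret* is

$$\mathcal R(T)=\inf_{\text{policies}}\ \sup_{f_1,\dots,f_T,\ \text{oracle}}\ \sup_{u\in\mathcal X}\ \mathbb E\sum_{t=1}^T[f_t(X_t)-f_t(u)].$$

In stochastic optimization, all the $f_t$ equal a single $f\in\mathcal F$, and the optimizer outputs a point $\hat X$ after $T$ queries. We write $\mathcal E(T)$ for the minimax value of $\mathbb Ef(\hat X)-\inf f$.

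*Remark* 1. If $g\preccurlyeq\lambda^2g'$, rescaling the losses and the feedback shows that the minimax values for $g$ are at most $\lambda$ times those for $g'$. Metrics that agree up to constants therefore have the same rates.

**A note on notation.** We write $|\cdot|$ for the Euclidean norm and $\langle v|z\rangle$ for the duality pairing. Throughout, $T\ge2$, $\varepsilon\in(0,1/2]$, and

$$\mathcal X_\varepsilon=(1-\varepsilon)\operatorname{cl}\mathcal X,\qquad R=\sup_{x\in\mathcal X}\|x\|_0,\qquad \operatorname{diam}(\varepsilon)=\sup_{x,y\in\mathcal X_\varepsilon}\operatorname{dist}_g(x,y).$$

The letter $C$ denotes a universal constant. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $(\mathcal X,g)$, and a tilde hides powers of $\log T$.

## 3 THE AGMON DIAMETER

We first quantify the cost of leaving a chord. For $x,y,z\in\mathcal X$, let

$$V_{xy}(z)=\sup_{f\in\mathcal F}\big[f(z)-\max\{f(x),f(y)\}\big].$$

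This function is nonnegative and vanishes on $[x,y]$. It is $1$-Lipschitz for $\operatorname{dist}_g$, hence continuous.

**Definition 1.** The *Agmon length* at scale $\varepsilon$ of a polygonal path $\gamma$ in $\mathcal X$ from $x$ to $y$ is

$$L_\varepsilon[\gamma]=\int\sqrt{1+V_{xy}(\gamma(\tau))/\varepsilon}\;\|\dot\gamma(\tau)\|_{\gamma(\tau)}\,d\tau .$$

The *Agmon diameter* is $\sigma(\varepsilon)=\sup_{x,y\in\mathcal X_\varepsilon}\inf_\gamma L_\varepsilon[\gamma]$.

The function $\sigma$ is nonincreasing. It lies between $\operatorname{diam}(\varepsilon)$ and the largest $g$-length of a chord of $\mathcal X_\varepsilon$. For explicit calculations, the following estimate of $V_{xy}$ suffices.

**Lemma 1.** *For $f\in\mathcal F$, $p\in\mathcal X$ and $r\in[0,1]$, we have $f((1-r)p)\le f(p)+Rr$. Hence $V_{xy}((1-r)p)\le Rr$ for all $p\in[x,y]$.*

*Proof.* Convexity gives $f((1-r)p)-f(p)\le r[f(0)-f(p)]\le-r\langle\nabla f(0)|p\rangle\le Rr$. ∎

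Our lower bounds concern the following class of metrics.

**Definition 2.** A conformal metric $g=\phi^2I$ is *doubling* if there is $\kappa\ge1$ such that $\phi(\frac{x+y}2)\le\kappa\,\phi(x)$ for all $x,y\in\mathcal X$.

**Example 1.** If $\varrho$ is positive and concave and $\alpha\ge0$, then $\phi=\varrho^{-\alpha}$ is doubling with $\kappa=2^\alpha$. Finite sums and maxima of doubling factors are doubling. This covers inverse powers of the distance to the boundary of any convex domain, as well as the singularities $\max_j1/(Hx)_j$ of Poisson likelihoods.

**Example 2.** The Klein metric on the unit ball is

$$\|z\|_x^2=\frac{|z|^2}{1-|x|^2}+\frac{(x^\top z)^2}{(1-|x|^2)^2}.$$

It is not conformal, but its geodesics are chords. Hence $\sigma(\varepsilon)=\operatorname{diam}(\varepsilon)\le\log(2/\varepsilon)$.

## 4 ALGORITHMS

Our method has two layers. The first turns one gradient query into a noisy comparison of two points. The second learns from such comparisons.

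### 4.1 Comparing two points along a detour

Fix distinct $x,y\in\mathcal X_\varepsilon$. Choose a path $\gamma$ from $x$ to $y$ with $\Lambda=L_\varepsilon[\gamma]\le\sqrt2\,\sigma(\varepsilon)$, and parametrize it by $g$-arclength. Set

$$w(\tau)=\sqrt{1+V_{xy}(\gamma(\tau))/\varepsilon},\qquad n(\tau)=\frac1{2\Lambda w(\tau)},\qquad p=\int n(\tau)\,d\tau .$$

Since $1/w\le w$, we have $p\le1/2$. Given $\lambda\in[0,1]$, the routine makes one query $Z$ and returns a number $S$ as follows.

- With probability $p$, it draws $\tau$ with density $n/p$, queries $Z=\gamma(\tau)$, receives $v$, and returns $S=-\langle v|\dot\gamma(\tau)\rangle/n(\tau)$.
- With probability $\frac12-p\lambda$, it queries $Z=x$ and returns $S=0$.
- With probability $\frac12-p(1-\lambda)$, it queries $Z=y$ and returns $S=0$.

If $x=y$, the routine queries $x$ and returns $0$.

**Lemma 2.** *There is a choice of $\lambda$ such that, for every $f\in\mathcal F$ and every oracle satisfying (1),*

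$$\mathbb ES=f(x)-f(y),\qquad\mathbb ES^2\le4\sigma(\varepsilon)^2,\qquad\mathbb Ef(Z)\le\frac{f(x)+f(y)}2+\frac\varepsilon2 .$$

The proof is in Appendix A. The last bound involves the average of $f(x)$ and $f(y)$ rather than their maximum, which is what allows the losses to change between rounds.

### 4.2 Learning from comparisons

**Proposition 1.** *Let $\mathcal K\subset\mathbb R^d$ be a convex body and let $f_1,\dots,f_T\colon\mathcal K\to\mathbb R$ be convex. In round $t$, a learner may select any pair $(x_t,y_t)\in\mathcal K^2$. It receives an answer whose conditional mean is $f_t(x_t)-f_t(y_t)$ and whose conditional second moment is at most $1$. There is a policy, depending only on $\mathcal K$ and $T$, such that*

$$\mathbb E\sum_{t=1}^T\Big[\frac{f_t(x_t)+f_t(y_t)}2-f_t(u)\Big]\le Cd^{5/2}\sqrt T\log(dT)\qquad\text{for all }u\in\mathcal K.$$

The policy maintains a distribution on a finite net of $\mathcal K$. In each round, it solves a zero-sum game to select a pair and an update rule. This is an adaptation of [11, 13, 18] to comparisons with finite variance, and the details are in Appendix B.

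## 5 ANALYSIS AND RESULTS

### 5.1 Regret analysis

Combining the two layers gives a bound that requires neither a regularizer nor any growth condition on the metric.

**Theorem 1.** *For every continuous metric $g$ and every $\varepsilon$,*

$$\mathcal R(T)\le(1+R)\,\varepsilon T+Cd^{5/2}\,\sigma(\varepsilon)\sqrt T\log(dT).$$

*Proof.* Run the policy of Proposition 1 on $\mathcal K=\mathcal X_\varepsilon$. In round $t$, apply the routine of Section 4.1 to $(x_t,y_t)$, play $X_t=Z$, and give the policy the answer $S/(2\sigma(\varepsilon))$. By Lemma 2, this answer is valid, and the expected loss exceeds that of the pair by at most $\varepsilon/2$. By Lemma 1, replacing a comparator $u\in\mathcal X$ by $(1-\varepsilon)u\in\mathcal K$ costs at most $R\varepsilon$ per round. ∎

**Corollary 1.** *If $\operatorname{diam}(\varepsilon)$ is bounded, or grows at most like a power of $\log(1/\varepsilon)$, then $\mathcal R(T)=\tilde{\mathcal O}(T^{2/3})$.*

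*Proof.* Since $V_{xy}\le\operatorname{dist}_g(x,\cdot)$, nearly shortest paths give $\sigma(\varepsilon)\le\operatorname{diam}(\varepsilon)\sqrt{1+\operatorname{diam}(\varepsilon)/\varepsilon}$. Take $\varepsilon=T^{-1/3}/2$. ∎

Our main result is that Theorem 1 is tight, metric by metric. Define

$$\Psi(T)=\inf_{0<\varepsilon\le1/2}\big\{\varepsilon T+\sigma(\varepsilon)\sqrt T\big\}.$$

**Theorem 2.** *If $g$ is conformal and doubling, then for all sufficiently large $T$,*

$$\frac{\Psi(T)}{\log^2T}\ \lesssim\ \mathcal R(T)\ \lesssim\ \Psi(T)\log T .$$

*The lower bound holds already for a fixed smooth loss and Gaussian noise.*

The difficulty in the lower bound is that convexity lets the optimizer extrapolate: a gradient measured in a quiet region constrains the loss everywhere. The proof has two steps. Appendix C shows that a large Agmon diameter forces a *bottleneck*, namely a cylinder that is expensive both to traverse and to leave sideways. Appendix D constructs two convex losses that agree outside this cylinder but have no common near-minimizer.

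We next ask whether a well-chosen regularizer could give the same rates. Call a policy a *dual averaging policy* if

$$X_t=Q_t(v_1+\dots+v_{t-1})$$

for some measurable maps $Q_t\colon\mathbb R^d\to\mathcal X$, which may depend on $T$. This class contains the lazy mirror descent method of [3] with any regularizer and any constant step-size. It also allows time-varying regularizers. We test it on two families with $d\ge2$, $\alpha\ge0$ and $\phi=\varrho^{-\alpha}$:

$$\text{(Cube)}\quad\mathcal X=(-1,1)^d,\ \ \varrho(x)=1-x_d;\qquad\qquad\text{(Ball)}\quad\mathcal X=\{|x|<1\},\ \ \varrho(x)=1-|x|.$$

**Theorem 3.** *For $T\ge4$, every dual averaging policy has worst-case regret $\gtrsim T^{(1+2\alpha)/(2+2\alpha)}$ on (Cube) and $\gtrsim T^{2\alpha/(1+2\alpha)}$ on (Ball).*

The proof is in Appendix E. By Section 6, both exponents strictly exceed the minimax exponent for every $\alpha>1/2$.

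### 5.2 Applications to stochastic optimization

When only the final output is evaluated, detours are free and the weight in Definition 1 disappears. Define

$$\Upsilon(T)=\inf_{0<\varepsilon\le1/2}\big\{\varepsilon+\operatorname{diam}(\varepsilon)/\sqrt T\big\}.$$

**Theorem 4.** *For every continuous metric $g$ and every $\varepsilon$,*

$$\mathcal E(T)\le R\varepsilon+Cd^{5/2}\operatorname{diam}(\varepsilon)\frac{\log(dT)}{\sqrt T}.$$

*If $g$ is conformal and doubling, then $\Upsilon(T)/\log T\lesssim\mathcal E(T)\lesssim\Upsilon(T)\log T$ for all sufficiently large $T$.*

The proof is in Appendix D.

## 6 POWER-LAW SINGULARITIES AND HYPERBOLIC SPACE

For the two families above, the rates can be computed explicitly (Appendix F).

**Corollary 2.** *On (Cube) and (Ball), $\mathcal R(T)=\tilde\Theta(T^{\zeta})$, where $\zeta$ is given by the following table.*

| | $0\le\alpha\le\frac12$ | $\frac12\le\alpha\le\frac32$ | $\alpha\ge\frac32$ |
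|---|---|---|---|
| (Cube) | $\dfrac{1+2\alpha}{2+2\alpha}$ | $\dfrac23$ | $1-\dfrac1{2\alpha}$ |
| (Ball) | $\dfrac12$ | $\dfrac34-\dfrac1{8\alpha}$ | $1-\dfrac1{2\alpha}$ |

*In both families, $\mathcal E(T)=\tilde\Theta\big(T^{-1/(2\max\{1,\alpha\})}\big)$.*

The three columns correspond to three different constraints. In the first, measuring along chords is good enough. In the second, detours into the interior pay off. In the third, the main cost is that of moving away from the boundary at all. For $1/2\le\alpha<1$, the cube has finite Riemannian diameter, so the exponent in Corollary 1 is sharp.

At $\alpha=1$, (Cube) carries the hyperbolic half-space metric. The factor in (Ball) is then within a factor $2$ of the Poincaré factor $2/(1-|x|^2)$. For the Klein metric, the upper bounds follow from Example 2, and the lower bounds follow from $g\succcurlyeq I$ and the case $\alpha=0$. Together with Remark 1 and Theorem 3, this proves the table in the introduction.

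To illustrate the exponent $5/8$, take a chord of length $T^{-1/8}$ at depth $T^{-1/4}$ in the Poincaré ball. Let the loss grow linearly away from the chord and have slope $\pm T^{-1/4}$ along it. Guessing the sign costs $T\cdot T^{-1/4}\cdot T^{-1/8}=T^{5/8}$. On the chord the noise has size $T^{1/4}$, so learning the sign there takes about $T$ rounds. At depth $T^{-1/8}$ it takes only $T^{3/4}$ rounds, but each costs $T^{-1/8}$, and the total is again $T^{5/8}$.

*Remark* 2. The separation between the three models is caused by the noise. In each of them, the losses have oscillation $\mathcal O(\log T)$ on $\mathcal X_{1/T}$. Their exact gradients are therefore $\mathcal O(\log T)$ in the dual local norm of a self-concordant barrier for that body. With exact gradients, the barrier method of [1] thus has $\tilde{\mathcal O}(\sqrt T)$ regret in all three.

## 7 CONCLUDING REMARKS

For doubling conformal metrics, the Agmon diameter determines the minimax regret and the Riemannian diameter determines the minimax stochastic error, both up to logarithmic factors. The two diameters coincide under a global norm, which is why the distinction does not arise in the classical theory.

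Two questions remain open. Our upper bounds hold for all metrics, but we have not proved that they are tight for general anisotropic ones. Moreover, the policy of Proposition 1 is not computationally efficient, and it would be useful to attain the same rates with a practical method.

## A THE COMPARISON ROUTINE

We use the following form of the minimax theorem [7]. Suppose that a real payoff on a product of two convex sets is affine in each variable. If one of the sets is compact Hausdorff and the payoff is continuous in that variable, then the infimum and the supremum may be interchanged, and the extremum over the compact set is attained.

*Proof of Lemma 2.* The case $x=y$ is trivial. Otherwise, (1) and $\|\dot\gamma\|_\gamma=1$ give

$$\mathbb ES=-\int\langle\nabla f(\gamma)|\dot\gamma\rangle\,d\tau=f(x)-f(y),\qquad\mathbb ES^2\le\int\frac{d\tau}{n(\tau)}=2\Lambda^2\le4\sigma(\varepsilon)^2 .$$

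Since $V_{xy}(\gamma)\le\varepsilon w^2$, we have $\int nV_{xy}(\gamma)\,d\tau\le\varepsilon/2$. Thus every $f\in\mathcal F$ satisfies

$$\min_{\lambda\in[0,1]}\Big\{\int nf(\gamma)\,d\tau-p\lambda f(x)-p(1-\lambda)f(y)\Big\}\le\frac\varepsilon2 .$$

The class $\mathcal F$ is convex, so by the minimax theorem a single $\lambda$ works for all $f\in\mathcal F$. The expression in braces equals $\mathbb Ef(Z)-\frac12[f(x)+f(y)]$. ∎

## B ANALYSIS OF THE COMPARISON GAME

We rely on the following result.

**Theorem B.1** (Lattimore [11, Theorem 3]). *Let $\mathcal K'\subset\mathbb R^d$ be a convex body that contains a Euclidean unit ball and has Euclidean diameter $D$, and put $\nu=1/((T+1)D^2)$. Let $\mathcal H$ be the class of $T$-Lipschitz, $\nu$-strongly convex functions $\mathcal K'\to[0,1]$. For every $\bar h\in\mathcal H$ and every finitely supported distribution $\mu$ on $\mathcal H$, there is a probability measure $\pi$ on $\mathcal K'$ such that*

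$$\int\bar h\,d\pi-\int\min h\,d\mu(h)\le\frac1T+\Big(\beta\iint(\bar h-h)^2\,d\pi\,d\mu(h)\Big)^{1/2},\qquad\beta=Cd^4\log(Td/\nu).$$

*Proof of Proposition 1.*

**Step 1: Discretization.** By John's theorem and affine invariance, assume that $\mathcal K$ lies between the centered balls of radii $2$ and $2d$. The moment conditions force each $f_t$ to have oscillation at most $1$ on $\mathcal K$.

Let $\mathcal K'=(1-1/T)\mathcal K$. Each point of $\mathcal K'$ is the center of a ball of radius $2/T$ contained in $\mathcal K$, so $f_t$ is $(T/2)$-Lipschitz on $\mathcal K'$. Take a $T^{-2}$-net $\mathcal N\subset\mathcal K'$ with $\log|\mathcal N|\le Cd\log(dT)$. Replacing $u\in\mathcal K$ by a net point near $(1-1/T)u$ increases its total loss by at most $2$. It therefore suffices to treat $u\in\mathcal N$.

Round each answer to an adjacent integer, randomly and without bias. Its second moment is then at most $2$. Let $\mathcal M$ be the set of pairs $(f,P)$ such that:

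- $f$ is convex and $(T/2)$-Lipschitz on $\mathcal K'$, has oscillation at most $1$, and satisfies $f(0)=0$;
- $P=(P_{xy})_{x,y\in\mathcal K'}$ is a family of laws on $\mathbb Z$, where $P_{xy}$ has mean $f(x)-f(y)$ and second moment at most $2$.

The laws on $\mathbb Z$ with second moment at most $2$ form a compact subset of $\ell^1$, on which the mean is continuous. Hence $\mathcal M$ is convex and compact in the product topology. Conditionally on the past, round $t$ is described by an element of $\mathcal M$ with $f=f_t-f_t(0)$.

**Step 2: A one-round game.** Fix $\eta>0$ and a distribution $q$ on $\mathcal N$ with full support. A *move* consists of a pair $x,y\in\mathcal K'$ and, for each $k\in\mathbb Z$, a distribution $q^+(\cdot|k)\ge q/T$ on $\mathcal N$. Its cost against $(u,f,P)\in\mathcal N\times\mathcal M$ is

$$J=\frac{f(x)+f(y)}2-f(u)+\frac1\eta\sum_kP_{xy}(k)\log\frac{q(u)}{q^+(u|k)} .$$

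We claim that some finitely supported mixture of moves has expected cost at most

$$J_0=\frac7T+\frac2{\eta T}+2\eta\beta\tag{B.1}$$

against every $(u,f,P)$.

Let $\mu$ be a distribution on $\mathcal N$, and let $(f^u,P^u)\in\mathcal M$ for each $u\in\mathcal N$. The tuples $(\mu_u,\mu_uf^u,\mu_uP^u)_{u\in\mathcal N}$ form a compact convex set. The logarithm in $J$ is bounded, so $\sum_u\mu_uJ(u,f^u,P^u)$ is a continuous linear function of the tuple. By the minimax theorem, it suffices to find, for each tuple, one move whose $\mu$-average cost is at most $J_0-1/T$.

**Step 3: The response to a given tuple.** Let $\bar f=\sum_u\mu_uf^u$ and $\bar P=\sum_u\mu_uP^u$, and choose $y\in\arg\min\bar f$. For any $x$, take $q^+(\cdot|k)=(1-1/T)\mu(\cdot|k)+q/T$. Here $\mu(u|k)=\mu_uP^u_{xy}(k)/\bar P_{xy}(k)$ is the posterior, defined arbitrarily if the denominator vanishes. The $\mu$-average of the sum in $J$ is then at most

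$$\frac2T-\mathrm{KL}(\mu\|q)-\sum_u\mu_u\mathrm{KL}(P^u_{xy}\|\bar P_{xy}).$$

If two laws $P,P'$ on $\mathbb Z$ have second moments at most $2$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_kk\,(P-P')\Big)^2\le\sum_kk^2\big(\sqrt P+\sqrt{P'}\big)^2\cdot\sum_k\big(\sqrt P-\sqrt{P'}\big)^2\le8\,\mathrm{KL}(P\|P').$$

Set $N(x)=\sum_u\mu_u[f^u(x)-f^u(y)-\bar f(x)+\bar f(y)]^2$. Since $\bar f(y)\le\bar f(x)$, the average cost of the move is at most

$$\bar f(x)-\sum_u\mu_uf^u(u)-\frac{N(x)}{8\eta}+\frac2{\eta T}.\tag{B.2}$$

The functions $h^u(z)=\frac14[1+f^u(z)-f^u(y)]+\frac\nu2|z|^2$ belong to $\mathcal H$, and so does their $\mu$-average $\bar h$. The quadratic term lies in $[0,1/(2T)]$. Theorem B.1 therefore gives a measure $\pi$ with

$$\int\bar f\,d\pi-\sum_u\mu_uf^u(u)\le\frac6T+\Big(\beta\int N\,d\pi\Big)^{1/2}\le\frac6T+2\eta\beta+\frac1{8\eta}\int N\,d\pi .$$

Hence (B.2) is at most $J_0-1/T$ for some $x$, which proves the claim.

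**Step 4: The policy.** Start from the uniform distribution $q_1$. In round $t$, draw a move from the mixture associated with $q_t$, observe the rounded answer $k$, and set $q_{t+1}=q^+(\cdot|k)$. Only countably many states and pairs can occur, so there is no measurability issue. Summing (B.1) over the rounds and telescoping, the regret against $u\in\mathcal N$ is at most

$$TJ_0+\frac1\eta\,\mathbb E\log\frac{q_{T+1}(u)}{q_1(u)}\le7+2\eta\beta T+\frac{2+\log|\mathcal N|}\eta .$$

Since $\beta\le Cd^4\log(dT)$, optimizing $\eta$ completes the proof. ∎

## C BOTTLENECKS OF DOUBLING METRICS

In this appendix, $g=\phi^2I$ is doubling. Definition 2 and the continuity of $\phi$ imply

$$\phi(x+t(y-x))\le\kappa\,\phi(x)\qquad\text{for }x\in\mathcal X,\ y\in\operatorname{cl}\mathcal X,\ t\in[0,\tfrac12].\tag{C.1}$$

By iteration, the same holds with $\kappa^j$ for $t\le1-2^{-j}$. Taking $y=-x/\sup_{z\in\mathcal X}|z|$ gives $\phi(0)\lesssim\phi(x)$, so $\phi\gtrsim1$ on $\mathcal X$.

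Call $(m,e,\ell)$ *$\varepsilon$-admissible* if $m\in\mathcal X_\varepsilon$, $|e|=1$, $\varepsilon\le\ell\le1/2$ and $m\pm\ell e\in\operatorname{cl}\mathcal X$. The last condition is automatic when $\ell=\varepsilon$. We write $m_r=(1-r)m$.

**Lemma C.1.** *Let $(m,e,\ell)$ be $\varepsilon$-admissible and let $0<r\le1/2$.*

a) *If $z=m+ae+b\in\mathcal X$ with $|a|\le\ell$ and $|b|\le r$, then $\phi(m_r)\le\kappa^2\phi(z)$.*

b) *If $|a|\le\ell/2$, then $\phi((1-r)(m+ae))\le\kappa\,\phi(m_r)$.*

c) *If $0\le r'\le\varepsilon$, then $\phi(m_{r'})\le\kappa\,\phi(m_\varepsilon)$.*

*Proof.* For (a), write

$$m_r=\tfrac14z+\tfrac14(m-ae)+(\tfrac12-r)m+r\big(-\tfrac b{4r}\big).$$

Thus $m_r=\frac14z+\frac34z'$ for some $z'\in\operatorname{cl}\mathcal X$, and we apply (C.1) twice. For (b), the point in question is the midpoint of $m_r$ and $(1-r)(m+2ae)\in\operatorname{cl}\mathcal X$. For (c), the point $m_{r'}$ lies in the first half of the segment from $m_\varepsilon$ to $m/(1-\varepsilon)\in\operatorname{cl}\mathcal X$. ∎

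For an admissible triple, put $\psi(r)=\sqrt{r/\varepsilon}\,\phi(m_r)$. Define the *bottleneck*

$$B(\varepsilon)=\sup_{(m,e,\ell)}\ \max_{\varepsilon\le s\le\ell}\ \min\Big\{s\,\psi(s),\ \ \ell\min_{\varepsilon\le r\le s}\psi(r)\Big\},\tag{C.2}$$

where the supremum runs over all $\varepsilon$-admissible triples. The two entries measure the costs of leaving and of traversing a cylinder of radius $s$ around the segment $[m-\ell e,m+\ell e]$.

**Proposition C.1.** $\sigma(\varepsilon)\lesssim B(\varepsilon)\log^2(1/\varepsilon)$.

*Proof.* Write $B=B(\varepsilon)$. Fix distinct $x,y\in\mathcal X_\varepsilon$, and let $e$ be the direction of their chord. All Agmon lengths below use the potential $V_{xy}$.

*Choosing the height of a detour.* Let $(m,e,\ell)$ be admissible with $m\in[x,y]$. Taking $s=\ell$ in (C.2) gives $\ell\min_{[\varepsilon,\ell]}\psi\le B$. So there is a smallest $s\in[\varepsilon,\ell]$ with $\ell\psi(s)\le B$.

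For $\varepsilon\le r<s$ we have $\ell\min_{[\varepsilon,r]}\psi>B$, and (C.2) then forces $r\psi(r)\le B$. The same inequality holds at $r=s$, because $s\le\ell$. Hence

$$\ell\psi(s)\le B\qquad\text{and}\qquad\psi(r)\le B/r\ \text{ for all }r\in[\varepsilon,s].\tag{C.3}$$

*The length of one detour.* Let $p,p'\in[x,y]$ be within distance $\ell/2$ of $m$. Join them by the polygonal path

$$p\ \to\ (1-s)p\ \to\ (1-s)p'\ \to\ p'.$$

By Lemma 1, Lemma C.1(b) and (C.3), the middle leg has Agmon length $\lesssim\ell\psi(s)\le B$. Using Lemma C.1(c) as well, each outer leg has Agmon length

$$\lesssim\int_0^s\sqrt{1+Rr/\varepsilon}\;\phi(m_r)\,dr\lesssim\varepsilon\psi(\varepsilon)+\int_\varepsilon^s\psi(r)\,dr\lesssim B\log(1/\varepsilon).$$

*Covering the chord.* Suppose that $m\in[x,y]$ is at distance $\tau$ from the nearer endpoint. Then $\ell=\min\{\frac12,\max\{\varepsilon,\tau\}\}$ gives an admissible triple. One detour therefore advances by $\min\{\tau,\ell/2\}$ toward that endpoint. Starting from the midpoint, each endpoint is reached after $\lesssim\log(1/\varepsilon)$ detours. Concatenating them proves the claim. ∎

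## D LOWER BOUNDS AND STOCHASTIC OPTIMIZATION

The Bretagnolle–Huber inequality [17, Lemma 2.6] states that $\int\min\{d\mathbb P_+,d\mathbb P_-\}\ge\frac12e^{-\mathrm{KL}(\mathbb P_+\|\mathbb P_-)}$. Consequently, if $U_+,U_-\ge0$ and $U_++U_-\ge c$ pointwise, then

$$\mathbb E_+U_++\mathbb E_-U_-\ge\tfrac c2\,e^{-\mathrm{KL}(\mathbb P_+\|\mathbb P_-)}.\tag{D.1}$$

### D.1 Two losses that differ only in a cylinder

Let $g=\phi^2I$ be doubling. Fix a smooth function $\theta\colon\mathbb R\to[-1,1]$, supported in $[-1,1]$, with $\theta(t)=t$ for $|t|\le1/2$. Fix also a smooth function $\chi\colon[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$.

Let $(m,e,\ell)$ be $\varepsilon$-admissible and let $s\in[\varepsilon,\ell]$. Writing $z=m+ae+b$ with $b\perp e$, define $\delta(z)=\theta(a/\ell)\chi(|b|/s)$ and

$$F_\pm(z)=\varepsilon\Big[\sqrt{1+a^2/\ell^2+|b|^2/s^2}\pm c_1\delta(z)\Big]+\sqrt{\varepsilon^2+|b|^2}-2\varepsilon .$$

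In the variables $(a/\ell,b/s)$, the function $\delta$ is a fixed smooth function with compact support, and the first square root has a positive-definite Hessian. We can therefore fix $c_1\in(0,1/2]$, independently of $\varepsilon,m,e,\ell,s$, such that both $F_\pm$ are convex.

Since $\varepsilon\le s\le\ell$, we have $|\nabla F_\pm|\lesssim1\lesssim\phi$. Choose $c_2>0$, depending only on $(\mathcal X,g)$, such that $f_\pm=c_2F_\pm$ satisfy $|\nabla f_\pm|\le\phi/2$. In particular, $f_\pm\in\mathcal F$.

Let $\Delta_\pm=f_\pm-\inf_{\mathcal X}f_\pm$. We have $F_++F_-\ge0$ and $F_\pm\ge|b|-2\varepsilon$ everywhere. At the points $m\mp c_1\ell e\in\mathcal X$, we have $F_\pm\le-c_1^2\varepsilon/2$. It follows that

$$\Delta_++\Delta_-\gtrsim\varepsilon\qquad\text{and}\qquad\varepsilon+|b|\lesssim\varepsilon+\Delta_+\qquad\text{on }\mathcal X.\tag{D.2}$$

The oracle returns $\nabla f_\pm(z)+\phi(z)\xi/\sqrt{2d}$, where $\xi$ is a fresh standard Gaussian vector. Its second moment in the dual norm is at most $\frac14+\frac12$, so (1) holds. The divergence between the two possible answers at $z$ is

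$$k(z)=\frac{d\,|\nabla f_+(z)-\nabla f_-(z)|^2}{\phi(z)^2}\lesssim\frac{\varepsilon^2|\nabla\delta(z)|^2}{\phi(z)^2}.\tag{D.3}$$

For any policy, let $\mathbb P_\pm$ be the law of the interaction when $f_t\equiv f_\pm$. The chain rule gives $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)=\mathbb E_+\sum_tk(X_t)$.

### D.2 Proof of Theorem 2

**Proposition D.1.** *If $B(\varepsilon)>\varepsilon\sqrt T$, then $\mathcal R(T)\gtrsim\varepsilon T$.*

*Proof.* Choose $(m,e,\ell)$ and $s$ such that both entries of the minimum in (C.2) are at least $\varepsilon\sqrt T$, and construct $f_\pm$ as above. The function $k$ vanishes outside the cylinder $\{|a|\le\ell,\ |b|\le s\}$. Let $z\in\mathcal X$ be inside it.

We have $|\partial_a\delta|\lesssim1/\ell$. Lemma C.1(a) with $r=\max\{\varepsilon,|b|\}$ gives

$$\frac{\varepsilon^2|\partial_a\delta|^2}{\phi(z)^2}\lesssim\frac{\varepsilon r}{\ell^2\psi(r)^2}\le\frac{\varepsilon+|b|}{\varepsilon T}.$$

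Next, $|\nabla_b\delta|\lesssim1/s$, and this gradient vanishes unless $|b|\ge s/2$. In that case, Lemma C.1(a) with $r=s$ gives

$$\frac{\varepsilon^2|\nabla_b\delta|^2}{\phi(z)^2}\lesssim\frac{\varepsilon s}{s^2\psi(s)^2}\le\frac{2|b|}{\varepsilon T}.$$

By (D.2) and (D.3), we obtain $k\lesssim(\varepsilon+\Delta_+)/(\varepsilon T)$ on all of $\mathcal X$.

Let $U_\pm=\sum_t\Delta_\pm(X_t)$, so that $\mathbb E_\pm U_\pm$ is the regret under $f_\pm$. If $\mathbb E_+U_+\ge\varepsilon T$, we are done. Otherwise $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\lesssim1$, and (D.1) together with (D.2) yields $\mathbb E_+U_++\mathbb E_-U_-\gtrsim\varepsilon T$. ∎

*Proof of Theorem 2.* The upper bound follows from Theorem 1. For the lower bound, let $\varepsilon_1=\Psi(T)/(2T)$. Since

$$\sigma(1/2)\sqrt T\le\Psi(T)\le T/2+\sigma(1/2)\sqrt T,$$

we have $T^{-1/2}\lesssim\varepsilon_1\le1/2$ for large $T$. The definition of $\Psi$ gives $\sigma(\varepsilon_1)\ge\varepsilon_1\sqrt T$.

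Set $\varepsilon=c\,\varepsilon_1/\log^2T$ for a small constant $c>0$. For large $T$ we have $1/T\le\varepsilon\le\varepsilon_1$. Proposition C.1 and the monotonicity of $\sigma$ then give

$$B(\varepsilon)\gtrsim\frac{\sigma(\varepsilon_1)}{\log^2T}\ge\frac{\varepsilon\sqrt T}c,$$

with an implied constant that does not depend on $c$. If $c$ is small enough, Proposition D.1 applies and gives $\mathcal R(T)\gtrsim\varepsilon T\gtrsim\Psi(T)/\log^2T$. ∎

### D.3 Proof of Theorem 4

*Upper bound.* Here $g$ is arbitrary. To compare distinct $x,y\in\mathcal X_\varepsilon$, take a unit-speed path $\gamma$ from $x$ to $y$ of $g$-length $L\le2\operatorname{diam}(\varepsilon)$. Query $\gamma(\tau)$ for a uniformly random $\tau\in[0,L]$, and return $S=-L\langle v|\dot\gamma(\tau)\rangle$. Then $\mathbb ES=f(x)-f(y)$ and $\mathbb ES^2\le4\operatorname{diam}(\varepsilon)^2$. If $x=y$, return $0$.

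Run the policy of Proposition 1 on $\mathcal X_\varepsilon$ with the answers $S/(2\operatorname{diam}(\varepsilon))$, and output $\hat X=\frac1{2T}\sum_t(x_t+y_t)$. Jensen's inequality and Lemma 1 give the stated bound.

*Lower bound.* Let $g=\phi^2I$ be doubling, and define

$$A(\varepsilon)=\sup\{s\,\phi((1-s)p):p\in\operatorname{cl}\mathcal X,\ \varepsilon\le s\le\tfrac12\}.$$

We have $A(\varepsilon)\gtrsim1$, and $\phi$ is bounded on $\mathcal X_{1/2}$. Joining points through the origin therefore gives $\operatorname{diam}(\varepsilon)\lesssim A(\varepsilon)\log(1/\varepsilon)$.

Suppose that $A(\varepsilon)>\varepsilon\sqrt T$. Choose $s\in[\varepsilon,1/2]$ and $m\in\mathcal X_s$ with $s\phi(m)\ge\varepsilon\sqrt T$. Construct $f_\pm$ with $\ell=s$ and any unit vector $e$. The triple $(m,e,s)$ is both $\varepsilon$-admissible and $s$-admissible.

By Lemma C.1(a,c), applied with $s$ in place of $\varepsilon$, we have $\phi(m)\le\kappa^3\phi(z)$ on the support of $\delta$. Since $|\nabla\delta|\lesssim1/s$, (D.3) gives $k\lesssim1/T$. Applying (D.1) to $U_\pm=\Delta_\pm(\hat X)$ shows that $\mathcal E(T)\gtrsim\varepsilon$.

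Finally, let $\varepsilon_1=\Upsilon(T)/2$. For large $T$, we have $T^{-1/2}\lesssim\varepsilon_1\le1/2$ and $\operatorname{diam}(\varepsilon_1)\ge\varepsilon_1\sqrt T$. With $\varepsilon=c\,\varepsilon_1/\log T$, it follows that $A(\varepsilon)\gtrsim\varepsilon\sqrt T/c$. For small enough $c$, the preceding argument applies and gives $\mathcal E(T)\gtrsim\Upsilon(T)/\log T$. ∎

## E LOWER BOUND FOR DUAL AVERAGING

*Proof of Theorem 3.* Let $\omega=\varepsilon$ on (Cube) and $\omega=\sqrt\varepsilon$ on (Ball). Choose

$$\varepsilon=\tfrac12T^{-1/(2+2\alpha)}\ \text{ on (Cube)},\qquad\varepsilon=\tfrac12T^{-1/(1+2\alpha)}\ \text{ on (Ball)}.$$

In both cases $\omega^2\varepsilon^{2\alpha}T\le1$. We show that the regret is $\gtrsim\varepsilon T$.

Take the linear losses $f_\pm(z)=-c(z_d\pm\omega z_1)$ with $c=2^{-\alpha-2}$, so that $|\nabla f_\pm|\le\phi/2$. Put $\Delta_\pm=(f_\pm-\inf f_\pm)/c$. The infimum is $-c(1+\omega)$ on the cube and $-c\sqrt{1+\omega^2}$ on the ball. In both cases,

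$$\Delta_\pm\ge\varrho\qquad\text{and}\qquad\Delta_++\Delta_-\ge2\varepsilon/3 .\tag{E.1}$$

Call round $t$ *shallow* if $\varrho(X_t)\le\varepsilon$. Let $n=\lfloor T/4\rfloor$, and let $\xi_1,\dots,\xi_n$ be independent standard Gaussians. In the $i$-th shallow round, for $i\le n$, the oracle adds $\frac12\varepsilon^{-\alpha}\xi_ie_1$ to the gradient. In all other rounds it is exact. This oracle satisfies (1), because $\phi(X_t)\ge\varepsilon^{-\alpha}$ in shallow rounds. Define

$$Y_t^\pm=(t-1)\nabla f_\pm+\tfrac12\varepsilon^{-\alpha}(\xi_1+\dots+\xi_n)\,e_1 .$$

If at least $n$ of the first $\lfloor T/2\rfloor$ rounds are shallow, then $X_t=Q_t(Y_t^\pm)$ for all $t>\lfloor T/2\rfloor$. Otherwise, at least $T/4$ rounds have $\Delta_\pm(X_t)>\varepsilon$. In either case, under the loss $f_\pm$,

$$\sum_{t=1}^T\Delta_\pm(X_t)\ge\frac14\sum_{t>\lfloor T/2\rfloor}\min\{\varepsilon,\Delta_\pm(Q_t(Y_t^\pm))\}.\tag{E.2}$$

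The laws of $Y_t^+$ and $Y_t^-$ differ only in the first coordinate. That coordinate is Gaussian with variance $n\varepsilon^{-2\alpha}/4$, and its two means differ by at most $2c\omega T$. The divergence between the two laws is therefore $\lesssim\omega^2\varepsilon^{2\alpha}T\le1$.

By (D.1) and (E.1), for each $t$, the expectations of the corresponding term on the right of (E.2) under the two signs add up to $\gtrsim\varepsilon$. Summing over $t$ shows that one of the two losses causes regret $\gtrsim\varepsilon T$. ∎

## F COMPUTATION OF THE EXPONENTS

*Proof of Corollary 2.* Suppose that $B(\varepsilon)\asymp\varepsilon^{-q}$ as $\varepsilon\to0$, for some $q\ge0$. Take $\varepsilon$ to be a small constant times $T^{-1/(2+2q)}$. Proposition D.1, Proposition C.1 and Theorem 1 then give

$$T^{\zeta}\lesssim\mathcal R(T)\lesssim T^\zeta\log^3T,\qquad\zeta=\frac{1+2q}{2+2q}.\tag{F.1}$$

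It remains to find $q$. For an admissible triple, let $h=\varrho(m)\ge\varepsilon$. In both families $\varrho(m_r)=(1-r)h+r$, so $\psi(r)\asymp\sqrt{r/\varepsilon}\,(h+r)^{-\alpha}$ for $r\le1/2$. The minimum in (C.2) is therefore at most

$$\min\{\ell\psi(\varepsilon),\,s\psi(s)\}\lesssim\min\{\ell h^{-\alpha},\ \varepsilon^{-1/2}s^{3/2-\alpha}\}.\tag{F.2}$$

The function $r\mapsto\sqrt r\,(h+r)^{-\alpha}$ attains its minimum over any interval at an endpoint. Hence, when $s=\ell$, the minimum in (C.2) is

$$\asymp\ell\min\big\{h^{-\alpha},\ \sqrt{\ell/\varepsilon}\,(h+\ell)^{-\alpha}\big\}.\tag{F.3}$$

For the lower bounds on $B$, we use (F.3) with $m=(1-h)e_d$ and $e=e_1$.

- **Both families, $\alpha\ge3/2$.** Since $s\ge\varepsilon$, (F.2) is $\lesssim\varepsilon^{1-\alpha}$. This order is attained at $h=\ell=\varepsilon$, so $q=\alpha-1$.
- **Cube, $\alpha\le3/2$.** Here (F.2) is $\lesssim\min\{\varepsilon^{-\alpha},\varepsilon^{-1/2}\}$. This order is attained at $h=\varepsilon$ and $\ell=1/2$, so $q=\min\{\alpha,1/2\}$.
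- **Ball, $\alpha\le1/2$.** Admissibility implies $|m|^2+\ell^2\le1$, so $\ell\le\sqrt{2h}$. Then (F.2) is $\lesssim1$. This order is attained at $h=1$ and $\ell=1/2$, so $q=0$.
- **Ball, $1/2\le\alpha\le3/2$.** Using $s\le\ell\le\sqrt{2h}$, (F.2) is $\lesssim\min\{h^{1/2-\alpha},\varepsilon^{-1/2}h^{(3-2\alpha)/4}\}$. The first entry is nonincreasing in $h$ and the second is nondecreasing, and they agree at $h=\varepsilon^{2/(1+2\alpha)}$. For small $\varepsilon$, this $h$ with $\ell=\sqrt h$ is admissible and attains their common order. Hence $q=(2\alpha-1)/(2\alpha+1)$.

Substituting these values into (F.1) gives the table of Corollary 2.

Finally, $\operatorname{diam}(\varepsilon)\asymp\int_\varepsilon^1r^{-\alpha}\,dr$ in both families. The upper bound follows by joining points through the origin, since $\varrho((1-r)p)\ge r$ for $p\in\operatorname{cl}\mathcal X$. The lower bound holds because $\varrho$ is $1$-Lipschitz in the Euclidean norm and takes both values $\varepsilon$ and $1$ on $\mathcal X_\varepsilon$. Theorem 4 now gives the stated rate for $\mathcal E(T)$. ∎
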